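# Exact Sparsity-Ambiguity Trade-offs for Blind Deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two vectors with known supports need not be determined by their convolution. Choudhary and Mitra gave a lower bound on the dimension of the unidentifiable set, both for canonical-sparse and for subspace coded vectors. This paper strengthens their bound and proves a converse. For all supports and codes, the unidentifiable set consists of explicit families of known dimension and a remainder bounded by the triple correlations of the supports. For random supports of lengths $m,n$ and densities $\delta_1,\delta_2$, we obtain an exact formula for the dimension, with leading term $\delta_1^2m+\delta_2^2n$. The formula holds at small densities for every ratio of lengths, and at all fixed densities when the lengths are nearly equal or very unequal.

## I. Introduction

Blind deconvolution asks for two signals given only their convolution. Knowing their supports removes many spurious solutions, but not all. Choudhary and Mitra [1] measured what remains by the dimension of the set of unidentifiable pairs, and constructed one family of such pairs. A construction alone does not say how much larger the full set may be. We show that it can be larger by an unbounded factor, and we compute its dimension exactly for a broad class of supports.

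### A. Related Work

The closest work is [1], which builds on the rank two null space of lifted convolution studied in [2]; see also [3]. Theorems 2 and 3 of [1] are lower bounds, and we know of no earlier matching upper bound.

Li, Lee and Bresler [4] and Kech and Krahmer [5] proved identifiability for generic subspaces and dictionaries. Those results do not apply to coordinate subspaces. Walk et al. [6] describe unconstrained ambiguities as exchanges of polynomial zeros. Our task is to determine how often such an exchange respects given supports. Kohn et al. [7] study factorizations with the arithmetic progression supports that arise in convolutional networks.

We borrow two tools. The first is to estimate products of function spaces through their orders of vanishing, as in [8]. The second is Dyson's transform from additive number theory [9], which replaces two sets by their union and intersection. Its effect on densities is Arıkan's polarization recursion for the erasure channel [10].

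### B. Contributions and Organization

1. Theorem 1 bounds the dimension from both sides for arbitrary supports and codes. Its lower bound contains those of [1] and can exceed them by a factor linear in the signal length. The two sides agree when the explicit families dominate the triple correlations.
2. Theorem 2 gives the exact dimension for random supports, including dense supports for which the upper bound of Theorem 1 is uninformative.

Section II describes the model. Sections III and IV treat arbitrary and random supports, respectively, and Section V concludes. The main proofs are in Appendices A–D.

### C. Notational Conventions

We identify $\mathbf x\in\mathbb R^m$ with the polynomial $\sum_i\mathbf x(i+1)z^i$, and put $M=m-1$ and $N=n-1$. The spaces $\mathbb R^S$ and $\mathbb C^S$ are spanned by the monomials $z^s$ with $s\in S$. Intervals consist of integers.

The order $\operatorname{ord}f$ is the lowest exponent occurring in $f$. The nonzero elements of an $r$-dimensional space of Laurent polynomials have exactly $r$ distinct orders.

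Dimension means real dimension for semialgebraic sets and complex dimension for constructible sets, with $\dim\emptyset=-\infty$. The real points of a constructible set have real dimension at most its complex dimension.

## II. Background

### A. System Model

For $\Lambda\subseteq[2,m-1]$ and a code $\mathbf c\in\mathbb R^{|\Lambda|}$, the cone considered in [1] is
$$\mathcal K_{\mathbf c}(\Lambda,m)=\{\mathbf x\in\mathbb R^m:\ \mathbf x(1)\mathbf x(m)\ne0,\ \ \mathbf x(\Lambda)=\lambda\mathbf c\text{ for some }\lambda\ne0\}.$$
The case $\mathbf c=\mathbf 0$ is called canonical-sparse. The feasible set is $\mathcal K=\mathcal K_1\times\mathcal K_2$, where $\mathcal K_1=\mathcal K_{\mathbf c_1}(\Lambda_1,m)$ and $\mathcal K_2=\mathcal K_{\mathbf c_2}(\Lambda_2,n)$.

**Definition 1.** A pair $(f,g)\in\mathcal K$ is *unidentifiable* if $fg=f'g'$ for some $(f',g')\in\mathcal K$ that is not of the form $(\lambda f,g/\lambda)$. The set of scaling classes of unidentifiable pairs is denoted by $\mathcal U$.

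Normalizing $f(0)=1$ makes $\mathcal U$ a semialgebraic set. Let
$$A=[0,M]\setminus(\Lambda_1-1),\qquad B=[0,N]\setminus(\Lambda_2-1),$$
and let $V,W$ be the linear spans of $\mathcal K_1,\mathcal K_2$. Then $\mathbb R^A\subseteq V$ and $\mathbb R^B\subseteq W$, each with codimension at most one. Each cone is its span with two or three hyperplanes removed.

### B. An Overview of the Results

Put $p_j=|\Lambda_j\cup(\Lambda_j-1)|$. For canonical-sparse cones with $1,M-1\in A$ and $1,N-1\in B$, Theorem 2 of [1] states that
$$\dim\mathcal U\ \ge\ m+n-1-p_1-p_2\ =\ 1+|A\cap(A-1)|+|B\cap(B-1)|.\tag{1}$$
Theorem 3 of [1] treats three types of code, each adding $0$, $1$ or $2$ to this bound.

Thus (1) records the autocorrelations of the supports at lag one. Other lags can matter much more. Let $M,N\ge6$ be multiples of three, and take
$$A=\{1,M-1\}\cup\{0,3,\dots,M\},\qquad B=\{1,N-1\}\cup\{0,3,\dots,N\}.$$
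The bound (1) equals $5$. Exchanging factors that are linear in $z^3$ gives a family of dimension $(M+N)/3+1$, which is within four of the dimension of all feasible classes.

The natural candidate for $\dim\mathcal U$ is therefore a maximum over lags. Most of our work lies in the converse, where factors of every degree and shape must be controlled.

## III. The Unidentifiable Set under Sparsity and Coding

### A. Exchange Families

For $d\ge1$ let $V_d=\{u\in V:z^du\in V\}$, and define $W_d$ likewise. Let $\mathcal E_d$ consist of the classes of pairs $(au,bv)$ such that:

- $u\in V_d$ and $v\in W_d$;
- $a,b$ is a basis of $\langle1,z^d\rangle$;
- both $(au,bv)$ and $(bu,av)$ lie in $\mathcal K$.

Let $\mathcal E_0$ consist of the classes of linearly independent pairs with $(f,g),(g,f)\in\mathcal K$. All these families lie in $\mathcal U$.

Call $d\ge1$ *admissible* if $V_d+z^dV_d$ meets $\mathcal K_1$ and $W_d+z^dW_d$ meets $\mathcal K_2$. Call $0$ admissible if $\mathcal K_1\cap\mathcal K_2\neq\emptyset$. Put
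$$D_0=2\dim(V\cap W)-1,\qquad D_d=1+\dim V_d+\dim W_d\ \ (d\ge1),\qquad D=\max_{d\text{ admissible}}D_d,$$
with $D=-\infty$ if no lag is admissible.

**Lemma 1.** *If $d$ is admissible, then $\dim\mathcal E_d=D_d$. Otherwise $\mathcal E_d$ is empty.*

*Proof.* Admissibility is clearly necessary. If $d\ge1$ is admissible, each linear form defining a removed hyperplane gives a nonzero bilinear form in $(a,u)$ or $(b,v)$. Hence generic parameters are feasible. A nonzero polynomial has finitely many factorizations up to scalars. The dimension is therefore that of $\mathbb P^1\times\mathbb P^1\times\mathbb PV_d\times\mathbb PW_d$, plus one for the scale of the product.

If $0$ is admissible, then $m=n$ and $1,z^M\in V\cap W$. Generic pairs from $V\cap W$ then lie in $\mathcal E_0$. ∎

The sets constructed in Theorems 2 and 3 of [1] lie in $\mathcal E_1$. For canonical-sparse cones, a lag $d\ge1$ is admissible exactly when $d,M-d\in A$ and $d,N-d\in B$, and $0$ is admissible exactly when $m=n$. In that case
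$$D_0=2|A\cap B|-1,\qquad D_d=1+|A\cap(A-d)|+|B\cap(B-d)|.\tag{2}$$

### B. A Converse for Arbitrary Supports and Codes

A *translate* is a set $A+t$ or $B+t$. Two translates count as distinct if they differ in the letter or in the shift. Let $\tau$ be the largest size of an intersection of three distinct translates, and let
$$\mathcal R=\mathcal U\setminus\bigcup_{d\ge0}\mathcal E_d.$$

**Theorem 1.** *For all lengths, index sets and codes, $\dim\mathcal R\le39\tau+2$. Consequently,*
$$D\ \le\ \dim\mathcal U\ \le\ \max\{D,\ 39\tau+2\}.$$
*In particular, $\dim\mathcal U=D$ whenever $D\ge39\tau+2$.*

*Proof.* Appendix A. ∎

We make two comments.

1. The codes need not be of the types defined in [1]. If they leave no lag admissible, then $\dim\mathcal U\le39\tau+2$.
2. The bound on $\dim\mathcal R$ is optimal up to a constant factor. For $s\ge3$ let $U=\{0,10^2,10^4,\dots,10^{2s-2}\}$, and take zero codes with $A=\{0,1,3\}+U$ and $B=\{0,1,3\}+10U$. Two distinct translates with the same letter share at most $s$ points, so $\tau\le s$ and $D\le2s+1$. Generic pairs $(au,bv)$ with $a,b\in\mathbb R^{\{0,1,3\}}$, $u\in\mathbb R^U$ and $v\in\mathbb R^{10U}$ form an unidentifiable family of dimension $2s+3$. Hence $\dim\mathcal R\ge2\tau+3$.

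## IV. Exact Results for Random Supports

### A. The Trade-off

Consider canonical-sparse cones with $5\le n\le m$. As in (1), let $A$ contain $0,1,M-1,M$ and let $B$ contain $0,1,N-1,N$. Include all other indices independently, with probability $\delta_1$ for $A$ and $\delta_2$ for $B$. Put
$$\mu=\delta_1^2m+\delta_2^2n.$$

**Theorem 2.** *Let $m\to\infty$, and assume one of the following:*

- *(a) $\delta_1,\delta_2\le1/40$, possibly depending on $m$, and $\mu/\log m\to\infty$;*
- *(b) $\delta_1,\delta_2\in(0,1)$ are fixed, and $n/m\to1$ or $n/m\to0$.*

*Then there is a constant $\gamma>0$ such that, with probability tending to one,*
$$\dim\mathcal U=D=(1+o(1))\mu\qquad\text{and}\qquad\dim\mathcal R\le(1-\gamma)\mu.$$

*Proof.* Appendix C. ∎

The equality $\dim\mathcal U=D$ has no error term, and $D$ is read from the supports by (2). Taking $m=n$ and $\delta_1=\delta_2=1/2$ shows that it holds for all but a vanishing fraction of the pairs of equal-length supports allowed in (1).

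The proof also gives $D_1=(1+o(1))\mu$, so (1) is correct to first order in these regimes. For sufficiently sparse supports it is exact.

**Corollary 1.** *Under (a), suppose also that $m\ge n+2$, $\delta_1\to0$ and $\delta_1^2\delta_2^2n\to0$. Then $\dim\mathcal U=m+n-1-p_1-p_2$ with probability tending to one.*

*Proof.* Appendix D. ∎

For example, this applies when $m=2n$ and $\delta_1=\delta_2=n^{-\theta}$ with $1/4<\theta<1/2$.

### B. A Compression Lemma

At large densities, triple correlations are comparable to pair correlations, so part (b) needs another method. Fix $k,l\ge1$. For four sets of integers $S=(S_{au},S_{bu},S_{av},S_{bv})$, let $Y(S)$ be the variety of complex polynomials $(a,b,u,v)$ such that:

- all four have constant term $1$;
- $\deg a,\deg b\le k$ and $\deg u,\deg v\le l$;
- $au-1$, $bu-1$, $av-1$ and $bv-1$ are supported on the corresponding sets.

Define
$$S^w=\big((S_{au}\cup S_{bu})-w,\ \ S_{au}\cap S_{bu},\ \ (S_{av}\cup S_{bv})-w,\ \ S_{av}\cap S_{bv}\big).$$

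**Lemma 2.** *For every finite set $H\subset\mathbb Z$,*
$$\dim Y(S)\le|H|+1+\max\Big\{\dim\big(Y(S)\cap\{a=b\}\big),\ \max_{w\in[1,k]\setminus H}\dim Y(S^w)\Big\}.$$

*Proof.* Appendix B. ∎

Repeated use of Lemma 2 pushes the densities of the sets apart, until an elementary dimension estimate suffices.

## V. Conclusions

Outside a set controlled by triple correlations, ambiguities in sparse or coded blind deconvolution come from exchanging binomial factors or the signals themselves. For the random supports of Theorem 2, these exchanges determine the dimension exactly. The example after Theorem 1 shows that the formula cannot hold for every support. We have not determined whether it holds for random supports when a density exceeds $1/40$ and $n/m$ tends to a limit strictly between $0$ and $1$.

## References

[1] S. Choudhary and U. Mitra, "Fundamental limits of blind deconvolution Part II: Sparsity-ambiguity trade-offs," arXiv:1503.03184.

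[2] S. Choudhary and U. Mitra, "Fundamental limits of blind deconvolution Part I: Ambiguity kernel," arXiv:1411.3810.

[3] S. Choudhary and U. Mitra, "On the properties of the rank-two null space of nonsparse and canonical-sparse blind deconvolution," *IEEE Trans. Signal Process.*, vol. 66, 2018.

[4] Y. Li, K. Lee and Y. Bresler, "Identifiability in blind deconvolution with subspace or sparsity constraints," arXiv:1505.03399.

[5] M. Kech and F. Krahmer, "Optimal injectivity conditions for bilinear inverse problems with applications to identifiability of deconvolution problems," arXiv:1603.07316.

[6] P. Walk, P. Jung, G. E. Pfander and B. Hassibi, "Blind deconvolution with additional autocorrelations via convex programs," arXiv:1701.04890.

[7] K. Kohn, G. Montúfar, V. Shahverdi and M. Trager, "Function space and critical points of linear convolutional networks," arXiv:2304.05752.

[8] C. Bachoc, A. Couvreur and G. Zémor, "Towards a function field version of Freiman's theorem," arXiv:1709.00087.

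[9] F. J. Dyson, "A theorem on the densities of sets of integers," *J. London Math. Soc.*, vol. 20, 1945.

[10] E. Arıkan, "Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

## Appendix A: Proof of Theorem 1

**Step 1: the two planes of an ambiguity.** Let $(f',g')$ witness the unidentifiability of $(f,g)$. Then $f,f'$ are linearly independent. Put
$$F=\langle f,f'\rangle,\qquad G=\langle g',g\rangle,\qquad\psi=f/g'=f'/g,$$
so that $F=\psi G$.

If $\psi$ is constant, the class of $(f,g)$ lies in $\mathcal E_0$. If $G\cap z^eG\ne0$ for some $e\ge1$, then $G=v\langle1,z^e\rangle$ and $F=u\langle1,z^e\rangle$, with $v$ real and $u=\psi v$. Writing $g=bv$ and $g'=av$ gives $f=au$ and $f'=bu$, so the class lies in $\mathcal E_e$.

Now complexify $V$ and $W$. Every class in $\mathcal R$ comes from the constructible set $Z$ of quadruples $(f,g,f',g')\in V\times W\times V\times W$ satisfying:

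- $fg=f'g'$, and $f,f'$ are independent;
- $F$ and $G$ each contain a polynomial of order zero;
- $\psi$ is not constant, and $G\cap z^eG=0$ for all $e\ge1$.

On $Z$, the function $\psi$ has order zero. Thus $F$ and $G$ have the same set of orders $\{0,d\}$, with $d\ge1$, and no $z^t\psi$ is constant.

For each $t$, the space $G\cap z^tF$ has dimension at most one. Otherwise multiplication by $z^t\psi$ would preserve $G$ and have an eigenvector, making $z^t\psi$ constant.

Moreover, $G\cap z^tF$ is nonzero for at most one $t$. Indeed, if it is nonzero, then $z^t\psi\in\mathbb C(g'/g)$. Two values of $t$ would give $z^e\in\mathbb C(g'/g)$ for some $e\ge1$. The intermediate fields of the cyclic extension $\mathbb C(z)/\mathbb C(z^e)$ have the form $\mathbb C(z^{e'})$. Some $z^{e'}$ would therefore be a Möbius function of $g'/g$, that is, a ratio of two elements of $G$. This is excluded on $Z$.

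**Step 2: the rank of the differential.** The differential of $fg-f'g'$ is
$$J(\dot f,\dot g,\dot f',\dot g')=\dot fg+f\dot g-\dot f'g'-f'\dot g'.$$
Its domain has dimension at most $2|A|+2|B|+4$. Its image contains $z^sG$ for $s\in A$ and $z^sF$ for $s\in B$. The orders of the image therefore include the four *basic sets* $A$, $A+d$, $B$ and $B+d$.

Suppose first that $G\cap z^tF=0$ for all $t$. Each space $E$ in the following table then has dimension four, and $z^sE\subseteq\operatorname{im}J$ for all $s\in I$.

| $E$ | $I$ | Evident orders | Number of further orders |
|---|---|---|---|
| $G+z^dG$ | $A\cap(A-d)$ | $0,d,2d$ | 1 |
| $F+z^dF$ | $B\cap(B-d)$ | $0,d,2d$ | 1 |
| $G+z^dF$ | $A\cap(B-d)$ | $0,d,2d$ | 1 |
| $G+z^{-d}F$ | $A\cap(B+d)$ | $-d,0,d$ | 1 |
| $G+F$ | $A\cap B$ | $0,d$ | 2 |

Each further order $e$ gives a *new set* $I+e$ of orders of the image. The sizes of the six new sets equal the sizes of the six pairwise intersections of basic sets.

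Write $I=C_1\cap(C_2-t)$ as in the table, with $C_1,C_2\in\{A,B\}$. Then
$$I+e=(C_1+e)\cap(C_2+e-t),\qquad e,\,e-t\notin\{0,d\}.$$
Neither of these two translates is basic. The pair of translates also determines the row and $e$, so different new sets use different pairs.

It follows that each of the 24 intersections of a new set with a basic set involves at least three distinct translates. So does each of the 15 intersections of two new sets. Bonferroni's inequality for all ten sets gives
$$\operatorname{rank}J\ge2|A|+2|B|-39\tau.$$
Hence $\dim\ker J\le39\tau+4$, and this bounds the dimension of this part of $Z$. The two-parameter scaling $(\lambda f,g/\lambda,\nu f',g'/\nu)$ preserves the class of $(f,g)$. The corresponding classes thus have dimension at most $39\tau+2$.

**Step 3: intersecting planes.** Suppose that $G\cap z^tF\ne0$. Choose a nonzero $f_1\in F$ with $g_1=z^tf_1\in G$. Since $z^t\psi$ is not constant, the quadruple $(f_1,g_1,\psi g_1,f_1/\psi)$ has the same planes $F,G$. It lies in
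$$Z_t=Z\cap\{g=z^tf\}.$$

At any point of $Z_t$ we have $t\in\{0,\pm d\}$. By Step 1, exactly one space in the table drops to dimension three. We lose one new set, of size $|A\cap(B-t)|$. The same count with five new sets gives
$$\dim\ker J\le30\tau+4+|A\cap(B-t)|.$$
The kernel contains all $(c,-z^tc,0,0)$ with $c\in\mathbb C^{A\cap(B-t)}$. Tangent vectors to $Z_t$ satisfy $\dot g=z^t\dot f$, so the tangent space meets this subspace only in zero. Hence $\dim Z_t\le30\tau+4$.

The two-parameter scaling $(\lambda f,\lambda g,\lambda\nu f',\lambda g'/\nu)$ preserves $Z_t$ and both planes. So the pairs of planes form a set of dimension at most $30\tau+2$. Each pair contributes at most three dimensions of classes, and only finitely many $t$ occur.

Finally, $\tau\ge1$ because $0\in A\cap(A-M)\cap B$. Thus $30\tau+5\le39\tau+2$, which proves the bound on $\dim\mathcal R$. Lemma 1 gives the remaining assertions. ∎

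## Appendix B: Proof of Lemma 2

We first record a *cutting principle*. Consider a nonempty closed set of tuples of polynomials with constant terms $1$ that is stable under $z\mapsto\lambda z$. Every irreducible component is stable, and so contains the constant tuple, by letting $\lambda\to0$. Give the coefficient of $z^i$ weight $i$. By Krull's principal ideal theorem, imposing $r$ homogeneous equations of positive weight lowers the dimension by at most $r$. The resulting set is again stable.

Impose on $Y(S)$ the equations $a_i=b_i$ for $i\in H\cap[1,k]$. Some component $X$ of the result has $\dim X\ge\dim Y(S)-|H|$. If $a=b$ on $X$, we are done.

Otherwise let $\Gamma\subseteq X\times\mathbb P^{k-1}$ be the closure of the graph of $[c]=[a-b]$. It is irreducible of dimension $\dim X$, and it maps onto $X$. Its subset $\{a=b\}$ is nonempty, since it contains the fiber over the constant tuple. On the chart $c_i\ne0$, this subset is defined by the single equation $a_i=b_i$. It therefore has dimension $\dim X-1$.

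On the graph, and hence on $\Gamma$, we have
$$cu\in\mathbb C^{S_{au}\cup S_{bu}},\qquad cv\in\mathbb C^{S_{av}\cup S_{bv}},\qquad c_i=0\ \ (i\in H).$$
Where $a=b$, we also have $bu-1\in\mathbb C^{S_{au}\cap S_{bu}}$ and $bv-1\in\mathbb C^{S_{av}\cap S_{bv}}$.

Partition $\Gamma\cap\{a=b\}$ according to $w=\operatorname{ord}c\in[1,k]\setminus H$. The map to $\big(c/(c_wz^w),b,u,v\big)$ injects the part indexed by $w$ into $Y(S^w)$. ∎

## Appendix C: Proof of Theorem 2

### 1) Correlations and part (a)

The size of an intersection of two or three distinct translates is a sum of indicators. Each indicator shares a coin toss with at most six others, so the sum splits into seven sums of independent indicators. Its mean is at most $\mu+O(1)$.

Up to a common shift, only $O(m^2)$ such intersections can be nonempty. By Bernstein's inequality and a union bound, with probability tending to one all their sizes lie within $O(\sqrt{\mu\log m})=o(\mu)$ of their means.

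Lag one is admissible, and $\mathbb ED_1=\mu+O(1)$. Also $\mathbb ED_d\le\mu+O(1)$ for every $d$; for $d=0$ this uses $2\delta_1\delta_2n\le\mu$. Therefore both $D_1$ and $D$ equal $(1+o(1))\mu$. It remains to prove the bound on $\dim\mathcal R$.

Among any three translates, two have the same letter. Under (a), every triple intersection thus has mean at most $\mu/40+O(1)$. Theorem 1 gives $\dim\mathcal R\le(39/40+o(1))\mu$, proving (a).

From now on assume (b). All constants depend only on $\delta_1,\delta_2$.

### 2) Patterns and elementary bounds

Extend the coin tosses to all integers, obtaining sets $\hat A\supseteq A$ and $\hat B\supseteq B$. A *pattern* is a Boolean combination of $O(1)$ translates of these sets, with shifts $O(M)$. Its *density* $p$ is the probability of membership, ignoring the forced indices.

There are polynomially many patterns. By the bounded differences inequality, with probability tending to one every pattern meets every interval $I\subseteq[0,2M]$ in $p|I|+o(M)$ points, uniformly. We work on this event, and write $\lesssim$ for an inequality that holds up to an additive $o(M)$.

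Call patterns *separated* if no translate occurs in two of them. Their densities then combine like probabilities of independent events. For a bounded collection of separated patterns $S_i$, call $w$ *good* if all the patterns $S_i$ and $S_i-w$ together are separated. Only $O(1)$ integers are not good.

**Orders.** Let $u(0)=v(0)=1$. If $cu\in\mathbb C^T$ and $cv\in\mathbb C^{T'}$, then $s=\operatorname{ord}c$ lies in $T\cap T'$. If moreover $u\ne v$ and $w=\operatorname{ord}(u-v)$, considering $c(u-v)$ gives
$$s\in T\cap T',\qquad s+w\in T\cup T'.\tag{3}$$
For separated patterns of densities $p,q\in(0,1)$ and good $w$, the set of such $s$ has density
$$\chi(p,q)=pq(p+q-pq)<pq.$$

**Two products.** Let $Y'$ be the variety of triples $(b,u,v)$ satisfying those conditions of $Y(S)$ that do not involve $a$. For $1\le w\le l$,
$$\dim\big(Y'\cap\{u\equiv v\bmod z^w\}\big)\le\big|(S_{bu}\cup S_{bv})\cap[w,l]\big|+\big|S_{bu}\cap S_{bv}\cap[1,k+l]\big|.\tag{4}$$
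To see this, apply the cutting principle to the coefficients of $b(u-v)$ indexed by the first set. Their vanishing forces $\operatorname{ord}(u-v)>l$, so $u=v$. Then $bu-1$ is supported on the second set, and $bu$ has finitely many normalized factorizations.

Now let $S$ consist of separated patterns with densities $p_{au},p_{bu},p_{av},p_{bv}$, and put
$$\alpha=p_{au}p_{av}+p_{bu}p_{bv},\qquad\beta=p_{au}p_{bu}+p_{av}p_{bv}.$$
With $w=1$, (4) gives $\dim Y'\lesssim(p_{bu}+p_{bv})l+p_{bu}p_{bv}k$. Counting orders of $a$ bounds each fiber of $Y(S)\to Y'$ by $p_{au}p_{av}k+o(M)$. Hence
$$\dim Y(S)\lesssim\alpha k+(p_{bu}+p_{bv})l.\tag{5}$$
Applying (4) instead to $S_{au}\cap S_{bu}$ and $S_{av}\cap S_{bv}$ gives
$$\dim\big(Y(S)\cap\{a=b\}\big)\lesssim\beta l+p_{au}p_{bu}p_{av}p_{bv}\,k\le\beta(l+k/2).\tag{6}$$

**Compression.** A *step* is an application of Lemma 2 in which $H$ is the set of integers that are not good. It costs $O(1)$. It either stops with the bound (6) or passes to four separated patterns. In the latter case, each of the pairs $(p_{au},p_{bu})$ and $(p_{av},p_{bv})$ changes by
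$$(x,y)\longmapsto(x+y-xy,\ xy).\tag{7}$$
For $x,y\in(0,1)$, this preserves the sum and strictly decreases the product. Under iteration the second entry converges, so its decrement $y-xy$ tends to zero. We use only a bounded number of steps, so all sets remain patterns.

These statements have symmetric versions, obtained by exchanging $(a,b,k,\alpha)$ with $(u,v,l,\beta)$.

### 3) Reduction to $Y(S)$

Take a class in $\mathcal R$, with $F$, $G$ and $\psi$ as in Appendix A. Let $v=\gcd G$ and $P=G/v$. Since $P$ has no common factor, $u=\psi v$ is a polynomial, and $F=uP$. Rescale so that $u(0)=v(0)=1$. Then $u\ne v$, because $\psi$ is not constant.

Let $k\le N$ be the largest degree in $P$, and put $l=M-k$. Both $u$ and $v$ have degree at most $l$. Choose a basis $a,z^db$ of $P$ with $a(0)=b(0)=1$. Every such basis has $a\ne b$, since $P\cap z^dP=0$. Adding a multiple of $z^db$ to $a$, we arrange that $\operatorname{ord}(a-b)\ne d$. Then
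$$(a,b,u,v)\in Y(S),\qquad S=(\hat A,\ \hat A-d,\ \hat B,\ \hat B-d).\tag{8}$$
Each tuple accounts for at most three dimensions of classes. It suffices to bound the dimension of the tuples by $\mu-\Omega(M)$, uniformly in $k$ and $d$.

**Small $k$.** Fix $(a,b)$, which have at most $2k$ parameters. The order of $a-b$ is good for the patterns in (8). Apply (3) to $u$ and to $v$, with multipliers $a,b$. Up to $o(M)$, the dimension is at most
$$2k+\chi(\delta_1,\delta_1)M+\chi(\delta_2,\delta_2)N.$$
This suffices when $k\le\eta M$ for a small constant $\eta>0$. In particular, it settles the case $n/m\to0$.

Assume now that $n/m\to1$. Then $\mu=\sigma M+o(M)$, where $\sigma=\delta_1^2+\delta_2^2$.

**Small $l$.** Fix $(u,v)$ and apply (3) to $a$ and to $z^db$. Up to $o(M)$, the dimension is at most $2l+2\chi(\delta_1,\delta_2)M$. Since $2\chi(\delta_1,\delta_2)<\sigma$, this suffices for $l\le\eta M$, after decreasing $\eta$.

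**Both $k,l\ge\eta M$.** For (8) we have $\beta=\sigma$ and $\alpha=2\delta_1\delta_2\le\sigma$. By symmetry we may assume that $k\le l$ and $\beta\le\sigma$. Perform steps repeatedly. If the process stops, (6) gives the sufficient bound $\sigma(M-k/2)$.

After the first step, $\beta\le\sigma-\gamma_0$ for a constant $\gamma_0>0$. The four densities always sum to $2(\delta_1+\delta_2)$, so
$$\alpha+\beta=(p_{au}+p_{bv})(p_{av}+p_{bu})\le(\delta_1+\delta_2)^2=2\sigma-(\delta_1-\delta_2)^2.$$
For any fixed $\varepsilon>0$, a bounded number of steps gives $p_{bu}+p_{bv}\le\beta+\varepsilon$. The right side of (5) is then at most
$$(\alpha+\beta)k+\beta(l-k)+\varepsilon M\le\sigma M-(\delta_1-\delta_2)^2k-\gamma_0(l-k)+\varepsilon M.\tag{9}$$
Taking $\varepsilon$ small finishes the proof when $\delta_1\ne\delta_2$.

### 4) Equal densities and nearly equal degrees

Let $\delta_1=\delta_2=\delta$. We prove that there is $\gamma_1>0$ such that the patterns (8) satisfy
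$$\dim Y(S)\lesssim(4\delta^2-\gamma_1)k\qquad\text{whenever }k=l\in[M/2,M].\tag{10}$$
This completes the theorem. Indeed, if the original degrees satisfy $|k-l|\le\eta'M$, raise both degree bounds to their maximum. Then (10) suffices for a small constant $\eta'$. For all other degrees, use (9) with $\varepsilon<\gamma_0\eta'$.

To prove (10), perform $j$ steps, where the constant $j$ is chosen below. Stopping gives at most $3\delta^2k+o(M)$, by (6). Otherwise we reach densities
$$p_{au}=p_{av}=x,\qquad p_{bu}=p_{bv}=y,\qquad x+y=2\delta.$$
As $j\to\infty$, the pair $(x,y)$ tends to $(2\delta,0)$ if $\delta\le1/2$, and to $(1,2\delta-1)$ otherwise.

At cost $O(1)$, impose $u_i=v_i$ for all $i$ that are not good. Let $X$ be any component of the result. If $u=v$ on $X$, the symmetric form of (6) gives
$$\dim X\lesssim(x^2+y^2+x^2y^2)k\le(4\delta^2-xy)k,$$
as required. So assume otherwise. The generic order $w$ of $u-v$ on $X$ is then good.

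Let $X'\subseteq Y'$ be the closure of the projection of $X$. By (3), a general fiber of $X\to X'$ has dimension $\lesssim\chi(x,x)k$. We also have
$$\dim X'\lesssim\big(2y+\chi(y,y)\big)k.\tag{11}$$
To prove (11), replace $S_{au}$ and $S_{av}$ by $\mathbb Z$, so that $Y=\mathbb C^k\times Y'$, and perform one symmetric step. If it stops, then $\dim Y'\lesssim2y^2k\le2yk$. Otherwise apply (5) with $p_{au}=p_{av}=1$, $p_{bu}=2y-y^2$ and $p_{bv}=y^2$.

Consequently,
$$\dim X\lesssim\big(\chi(x,x)+2y+\chi(y,y)\big)k.$$
If $\delta<1/2$, the coefficient tends to $\chi(2\delta,2\delta)<4\delta^2$ as $j\to\infty$. If $\delta>1/2$, put $y_\infty=2\delta-1$. The coefficient then tends to
$$1+2y_\infty+\chi(y_\infty,y_\infty)<(1+y_\infty)^2=4\delta^2.$$
A large constant $j$ proves (10) in both cases.

### 5) Density one half

Here $x=1-y$. Fix $j$ so that $y\le1/100$. We show that $\dim X<(1-y^3)k$ for large $M$, which proves (10). Suppose the contrary.

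The fibers of $X\to X'$ have dimension $\lesssim x^2k$. Together with (4), this gives
$$(2y-y^2-y^3)k\ \lesssim\ \dim X'\ \lesssim\ (2y-y^2)(k-w)+2y^2k.$$
Hence $w\le2yk$.

The fibers of the projection of $X'$ to $(u,v)$ have dimension $\lesssim y^2k$, by counting orders of $b$. Its image therefore has dimension at least $3yk/2$. At a general point of $X'$, the differential of this projection has at least that rank.

Require the coefficients of a tangent vector $(\dot u,\dot v)$ to vanish at all positive exponents below $yk/2$ and at all exponents that are not good. These are at most $yk+O(1)$ linear conditions. We obtain a nonzero $(\dot u,\dot v)$ whose least order $\omega\in[yk/2,k]$ is good. By symmetry, assume $\operatorname{ord}\dot u=\omega$.

Put $T=S_{au}\cup\{0\}$ and $T'=S_{av}\cup\{0\}$, and let
$$C=\{c:\ \deg c\le k,\ \ cu\in\mathbb C^T,\ \ cv\in\mathbb C^{T'}\}.$$
This space contains the fiber of $X$. Let $C^\sharp\supseteq C$ be obtained by imposing the two support conditions only at exponents up to $k$. As in (3), the orders of $C^\sharp$ lie in
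$$L=\{s\in[0,k]\cap T\cap T':\ s+w\in T\cup T'\ \text{ or }\ s+w>k\}.$$
Since $\chi(x,x)=(1-y)^3(1+y)$ and $w\le2yk$,
$$|L|\lesssim\chi(x,x)k+y^2w\le(1-2y+4y^3)k.\tag{12}$$

Near a general point of $X'$, the linear system defining $C$ has constant rank, so its solutions form a vector bundle. Differentiate local sections along the chosen tangent vector. For each $c\in C$ we get a polynomial $\dot c$ of degree at most $k$, depending linearly on $c$, with
$$\dot cu+c\dot u\in\mathbb C^T,\qquad\dot cv+c\dot v\in\mathbb C^{T'}.$$

Let $C_+=\{c\in C:\operatorname{ord}c>k-\omega\}$. For $c\in C_+$, both $c\dot u$ and $c\dot v$ vanish up to exponent $k$, so $\dot c\in C^\sharp$. This defines a linear map $C_+\to C^\sharp/C$. Every nonzero $c$ in its kernel satisfies $c\dot u\in\mathbb C^T$, and hence $\operatorname{ord}c+\omega\in T$.

Put $Q=\{s\in L:\ s>k-\omega,\ s+\omega\notin T\}$. Counting orders for $C/C_+$ and for this kernel gives
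$$\dim C\le|L|-|Q|+\dim(C^\sharp/C)\le2|L|-|Q|-\dim C.$$
Thus $\dim C\le|L|-|Q|/2$.

The set $Q$ contains every $s\in(k-\omega,k]$ with $s\in T\cap T'$, $s+w\in T'$ and $s+\omega\notin T$. The pattern $S_{au}$ involves only $\hat A$, the pattern $S_{av}$ involves only $\hat B$, and both $w$ and $\omega$ are good. These four conditions are therefore separated, and
$$|Q|\ge x^3y\,\omega-o(M)\ge y^2k/4.$$
Combining this with (11) and (12) gives
$$\dim X\le\dim X'+\dim C\lesssim\big(1+6y^3-y^2/8\big)k\le(1-6y^3)k,$$
where the last inequality uses $y\le1/100$. This contradicts the supposition. So (10) holds at every density, and Theorem 2 follows. ∎

## Appendix D: Proof of Corollary 1

Lag zero is not admissible because $m\ne n$, and no lag above $N$ is admissible.

If $2\le d\le N-2$ and $d\notin\{M/2,N/2\}$, admissibility requires four distinct coin tosses to succeed. It has probability $\delta_1^2\delta_2^2$. At most four other lags lie in $[2,N]$. Each of them requires $d\in A$, which has probability $\delta_1$ because $N\le M-2$.

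Hence lag one is the only admissible lag with probability at least $1-n\delta_1^2\delta_2^2-4\delta_1$, which tends to one. Theorem 2 then gives $\dim\mathcal U=D_1=m+n-1-p_1-p_2$. ∎
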